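# Necessary and Sufficient Local Design Conditions for Global Optimality in Distributed Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that run different optimization dynamics are known to find a common minimizer if each of them is output strictly passive and the communication is undirected. We determine what an agent really has to satisfy. Three local requirements suffice: correct equilibria, equilibrium-independent passivity without any excess, and convergence of the isolated agent under constant inputs. They cover nonsmooth, constrained and merely convex problems, and the whole network state converges even if the minimizer is not unique. For reachable and observable nonlinear agents, the same requirements are necessary. The proof turns a violation of passivity into a periodic solution of a three-agent network whose other components are passive. Finally, the requirements remain sufficient on every strongly connected digraph, under one controller that needs no global matrix inequality, no global initialization and no knowledge of the agents.

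**Index Terms.** Distributed optimization, equilibrium-independent passivity, converse theorems, directed graphs.

## I. Introduction

Distributed optimization lets a group of agents minimize the sum of their private objectives through exchanges with their neighbors. Many continuous-time methods descend from the proportional-integral (PI) scheme of [2]. Its variants handle nonsmooth objectives, constraints, delays and reduced communication [3]–[6]. Passivity has also been used to remove strict convexity from primal-dual dynamics [7]. These works prescribe the form of the algorithm that each agent runs.

Jane-Soneira, Muller, Strehle and Hohmann [1] instead impose conditions on the individual components, building on equilibrium-independent passivity (EIP) [8]–[10]. Their main result [1, Th. 16] gives convergence on undirected topologies if all agents are observable and output strictly EIP, and all controllers are observable, EIP and have integral action. Output strictness forces every private objective to be strongly convex. For particular dynamics, this is relaxed in [1, Sec. V] to a strictly convex sum. Whether passivity is needed at all is not addressed.

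The available converse passivity theorems do not decide this. Those in [11], [12] concern linear systems and linearizations. Khong and van der Schaft [13] treat a class of linear input-output maps under a uniform bound on the closed-loop gain, and point out that a full state-space version appears to be nontrivial. For nonlinear systems, Stramigioli [14] constructs passive environments that extract any prescribed amount of energy from a non-passive system. We need more, namely one fixed environment, built from admissible agents and controllers, that prevents convergence.

Directed communication is a second limitation. The result in [1, Sec. VI] needs a particular agent, unconstrained smooth strongly convex objectives and a network-wide matrix inequality. Other results on digraphs concern specific algorithms [3], [15]–[18], some with adaptive gains [17]. General passive agents are studied in [19], which derives output agreement from compensation conditions involving global graph quantities.

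*Contributions:* We improve [1, Th. 16] in three ways.

1. We remove output strictness, observability, differentiability and uniqueness of the minimizer. With input strict controllers, such as the PI controller of [1], the full state converges (Theorem 7).
2. We prove that the resulting requirements cannot be weakened. A minimal nonlinear agent works in all admissible networks if and only if it meets them (Theorem 11). This is our main result.
3. We show that the same requirements suffice on every strongly connected digraph, balanced or not (Theorem 19).

Section II fixes the setting, and Section III proves sufficiency and necessity. Section IV examines concrete dynamics. Section V treats digraphs, Section VI gives examples, and Section VII concludes.

*Notation:* The Euclidean norm is $|\cdot|$, the vector of ones is $1_N$, and $M^+$ is the pseudoinverse of $M$. Variables without an index are stacked, as in $y=\mathrm{col}\{y_i\}$. Kronecker products with $I_n$ are suppressed. A bar marks an equilibrium value and a tilde the deviation from it. The spaces $L^1$ and $L^2$ refer to functions of time.

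## II. Problem Formulation and Preliminaries

### A. Convex Analysis

All objectives $F:\mathbb R^n\to\mathbb R\cup\{\infty\}$ are proper, lower semicontinuous and convex. Constraints enter through indicator functions. We use two facts from [20]. First, $\partial F$ is maximal monotone. In particular, if $(u-u')^\top(y-y')\ge0$ whenever $u'\in\partial F(y')$, then $u\in\partial F(y)$. Second, if $f$ is a strongly convex quadratic, then $F+f$ has exactly one minimizer, characterized by $0\in\partial F(y)+\nabla f(y)$.

### B. Passivity Theory

Agents and controllers are systems
$$\dot x\in\chi(x,u),\qquad y=\psi(x,u),\qquad x\in\mathcal X,\quad u,y\in\mathbb R^n. \tag{1}$$
Here $\mathcal X$ is a nonempty closed convex subset of a Euclidean space and $\psi$ is continuous. The map $\chi$ is upper semicontinuous, and each $\chi(x,u)$ is compact, convex and meets the tangent cone of $\mathcal X$ at $x$. Inputs are piecewise continuous. Differential equations with continuous right-hand side are a special case.

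We use standard facts about such inclusions [21]. A solution exists from every state, and a bounded maximal solution is complete, i.e., defined on $[0,\infty)$. In the autonomous case, a bounded solution is Lipschitz. Its limit set is nonempty and compact, and contains a complete solution from each of its points.

An *equilibrium* is a triple $(\bar x,\bar u,\bar y)$ with $0\in\chi(\bar x,\bar u)$ and $\bar y=\psi(\bar x,\bar u)$. We call $(\bar u,\bar y)$ its *pair* and $\int\tilde u^\top\tilde y\,dt$ the *supply*.

**Definition 1.** System (1) is *EIP* if every equilibrium has a storage function $S:\mathcal X\to[0,\infty)$ such that $S(x)\ge\kappa(|\tilde x|)$ for some $\kappa\in\mathcal K_\infty$, $S(x)\to S(\bar x)=0$ as $x\to\bar x$, and all solutions satisfy
$$S(x(t_1))-S(x(t_0))\le\int_{t_0}^{t_1}\big(\tilde u^\top\tilde y-\rho|\tilde y|^2-\nu|\tilde u|^2\big)\,dt \tag{2}$$
with $\rho,\nu\ge0$. It is *output strict* if $\rho>0$ can be chosen, and *input strict* if $\nu>0$ can be chosen.

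As in [10], the system is *equilibrium-independent observable* (EIO) if $u\equiv\bar u$ and $y\equiv\bar y$ imply $x\equiv\bar x$. The next two notions are used only for necessity.

**Definition 2.** System (1) is *regular* if $\psi(x,u)=\psi_0(x)+Du$ with $\psi_0$ locally Lipschitz, and on every bounded set there is a constant $C$ with
$$(\xi-\xi')^\top(x-x')\le C|x-x'|\big(|x-x'|+|u-u'|\big)$$
for all $\xi\in\chi(x,u)$ and $\xi'\in\chi(x',u')$.

This covers locally Lipschitz dynamics, their projected versions and subgradient flows. By Gronwall's inequality, solutions of a regular system are unique. If one exists on $[0,\tau]$, so do those with nearby initial states and with uniformly bounded inputs that are nearby in $L^1$. The state and the supply depend continuously on these data.

Following Willems [22], let $S_r(x)$ be the infimum of the supply over all solutions from $\bar x$ to $x$. Let $S_a(x)\in[0,\infty]$ be the supremum of minus the supply over all solutions of finite duration starting at $x$.

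**Definition 3.** A regular system is *minimal* if distinct equilibria have distinct pairs and, for every equilibrium,

- (M1) $S_r(x)<\infty$ for all $x$, and $\limsup_{x\to\bar x}S_r(x)\le0$;
- (M2) $S_a(x)\ge\kappa(|\tilde x|)$ for some $\kappa\in\mathcal K_\infty$.

These are reachability and observability properties, and they do not presuppose passivity. Every controllable and observable linear system is minimal. To see (M2) in that case, let $\tilde u$ on $[0,1]$ be a small negative multiple of the free output response.

### C. Problem Formulation and Main Idea

The agents $i=1,\dots,N$, with $N\ge2$, want to solve
$$\min_{\mathrm y\in\mathbb R^n}\ \sum_{i=1}^N F_i(\mathrm y). \tag{3}$$
We adopt the structure of [1]. Agent $\Sigma_i$ has state $x_i$, input $u_i$ and output $y_i$. Controller $\Pi_k$, $k=1,\dots,K$, has state $z_k$, input $\zeta_k$ and output $d_k$. An undirected network is given by
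$$\zeta=R^\top y,\qquad u=-Rd,\qquad \ker R^\top=\operatorname{span}\{1_N\}, \tag{4}$$
where $R\in\mathbb R^{N\times K}$ may be the incidence matrix of a connected graph.

**Assumption 4.**
(a) There are $\mathrm y^*$ and $u_i^*\in\partial F_i(\mathrm y^*)$ with $\sum_iu_i^*=0$.
(b) The network is well-posed, i.e., its inputs and outputs are uniquely determined, continuous functions of its state.

Any $\mathrm y^*$ as in (a) solves (3). Conversely, (a) holds for solvable problems under Slater's condition. Part (b) holds, for instance, if the agents have no feedthrough.

We say that the network *converges* if all its equilibria are Lyapunov stable and every maximal solution is complete and tends to an equilibrium at which all $y_i$ equal the same minimizer of (3).

*Main idea:* An agent can destroy convergence in two ways. It can keep moving under a constant input, or it can deliver energy. We exclude each by a separate requirement, whereas [1] excludes both through strictness. Conversely, an agent that delivers energy once can be made to do so periodically, and a passive controller can use this energy to sustain the cycle.

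## III. Local Design Requirements for Global Optimality and Convergence

### A. The Requirements

**Definition 5.** An agent with objective $F$ is *compliant* if

- (A1) its equilibrium pairs are exactly those with $\bar u\in\partial F(\bar y)$;
- (A2) it is EIP;
- (A3) for each constant input in the range of $\partial F$, every maximal solution tends to an equilibrium state for that input.

A controller is *compliant* if

- (C1) its equilibrium pairs are exactly $(0,\bar d)$, $\bar d\in\mathbb R^n$;
- (C2) it is EIP;
- (C3) it is input strict, and under zero input every maximal solution tends to an equilibrium state.

Requirement (A3) says that the isolated agent can minimize $F(\mathrm y)-\bar u^\top\mathrm y$ whenever a minimizer exists.

**Lemma 6.** Consider a complete solution of an agent with constant input $\bar u$.

(a) Under (A2), if its limit set contains an equilibrium state for $\bar u$, it converges to that state.

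(b) If the agent is compliant and the solution is bounded, it converges to an equilibrium state for $\bar u$.

*Proof.* (a) The storage function of that equilibrium is nonincreasing along the solution and tends to zero along a sequence of times.

(b) Let $\hat y$ be a cluster point of $\frac1T\int_0^Ty\,dt$ as $T\to\infty$. For any $u'\in\partial F(y')$, (A1) and (A2) show that $\int_0^T(\bar u-u')^\top(y-y')\,dt$ is bounded below. Hence $(\bar u-u')^\top(\hat y-y')\ge0$. Maximal monotonicity gives $\bar u\in\partial F(\hat y)$, so (A3) applies. ∎

### B. Sufficiency with Undirected Communication Topologies

**Theorem 7.** Let a network (4) satisfy Assumption 4, (A1), (A2), (C1) and (C2). Then all solutions are bounded, and the following hold.

(i) If all agents and controllers are compliant, the network converges.

(ii) Suppose instead that some agent is output strict, and that each controller is input strict or is connected only to output strict agents. Then $y_i(t)\to\mathrm y^*$ for all $i$.

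*Proof.* At a network equilibrium, (C1) gives $\bar\zeta=0$, so the $\bar y_i$ agree. Also $\sum_i\bar u_i=0$ by (4). By (A1), the common output solves (3). The range of $R$ is $1_N^\perp$, so $u^*=-Rd^*$ for some $d^*$. By (A1) and (C1), an equilibrium with output $\mathrm y^*$ therefore exists.

For any network equilibrium, let $V$ be the sum of all storage functions. By (4), $\tilde u^\top\tilde y+\tilde\zeta^\top\tilde d=0$. Hence
$$V(t_1)+\int_{t_0}^{t_1}\Big(\sum_i\rho_i|\tilde y_i|^2+\sum_k\nu_k|\zeta_k|^2\Big)dt\le V(t_0). \tag{5}$$
Thus every equilibrium is stable, and all maximal solutions are bounded and complete. All signals are uniformly continuous. By Barbalat's lemma, $\tilde y_i\to0$ if $\rho_i>0$, and $\zeta_k\to0$ if $\nu_k>0$.

(i) Let $\Omega$ be the limit set of a solution. Then $\zeta=0$ on $\Omega$. Take a complete solution in $\Omega$. By (C3), its controller states tend to equilibrium states $z^\diamond$. Its own limit set $\Omega'\subseteq\Omega$ therefore lies in $\{z=z^\diamond,\ \zeta=0\}$.

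Now take a complete solution in $\Omega'$. Along it $d$ is constant, and hence so is $u$. By Lemma 6(b), its agent states tend to equilibrium states $x^\diamond$. So $(x^\diamond,z^\diamond)$ is a network equilibrium that belongs to $\Omega$.

Apply (5) with this equilibrium to the original solution. Then $V$ is nonincreasing and tends to zero along a sequence of times. Hence the solution converges to $(x^\diamond,z^\diamond)$.

(ii) A controller that is not input strict has $\zeta_k=\sum_iR_{ik}\tilde y_i$, where only output strict agents contribute. Hence $\zeta\to0$, and $y_i-y_j\to0$ by (4). One output tends to $\mathrm y^*$, so all do. ∎

The last step of (i), which recenters the Lyapunov function at a limit point, is the classical Opial-type argument; see [23].

**Remark 8.** Part (ii) contains the output convergence asserted in [1, Th. 16], given the radial unboundedness and the existence of an equilibrium on which that proof relies. Indeed, (ii) uses the word "exactly" in (A1) and (C1) only to produce one equilibrium. Convergence of the controller states does need a condition like (C3). On a cyclically oriented triangle, the lossless EIO controllers $1/s+s/(s^2+1)$ can all carry the same free oscillation without affecting $u$.

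### C. Necessity

For an agent $\Sigma$ with objective $F$, the *tilted copy* $\Sigma^c$ is the same system driven by $u+c$, with objective $F(\mathrm y)-c^\top\mathrm y$. For a gradient flow, this is the same algorithm applied to the tilted objective.

**Definition 9.** An agent is *interoperable* if every network (4) that satisfies Assumption 4 and consists of tilted copies of it, compliant agents and compliant controllers converges.

No convergence rate or gain bound is demanded. To test an agent, we use the quadratic gradient agent
$$\dot x'=-m(x'-b)+u',\qquad y'=x', \tag{6}$$
with objective $\frac m2|\mathrm y-b|^2$, $m>0$, and the PI controller
$$\dot z=\beta\zeta,\qquad d=z+\beta\zeta,\qquad\beta>0. \tag{7}$$
Both are compliant by Propositions 14 and 16, whose proofs do not use this subsection.

**Proposition 10.** Let a regular system have an equilibrium $(\bar x,0,\bar y)$ that is globally asymptotically stable under zero input. Suppose that some solution from $\bar x$ has $\int_0^\tau u^\top\tilde y\,dt<0$. Then there are an agent (6) and a compliant EIO controller of order $n+2$ such that the interconnection
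$$\zeta=y-y',\qquad u=-d,\qquad u'=d \tag{8}$$
is well-posed and has a periodic solution with nonconstant $y$.

*Proof. Step 1: a periodic motion that delivers energy.* By regularity, we may take $u$ smooth with compact support in $(0,\tau)$. Choose $\delta>0$ and a compact convex neighborhood $\mathcal B$ of $\bar x$ in $\mathcal X$ such that, from every point of $\mathcal B$, the solution with this input exists on $[0,\tau]$ and has supply at most $-\delta$.

The end points of these solutions form a compact set. Under zero input, solutions from a compact set tend to $\bar x$ uniformly, by stability, attractivity and continuous dependence. Extend $u$ by zero to $[0,T]$. For all large $T$, the continuous map $x(0)\mapsto x(T)$ then sends $\mathcal B$ into itself. Brouwer's theorem yields a $T$-periodic solution for the $T$-periodic extension of $u$.

Let $\hat u$ and $\hat y$ be the means of its input and output. Then
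$$\int_0^Tu^\top(y-\hat y)\,dt\le-\delta-(\hat y-\bar y)^\top\int_0^\tau u\,dt .$$
By the uniform convergence, $\hat y\to\bar y$ as $T\to\infty$. Fix $T$ such that the left side is at most $-\delta/2$. In particular, $y$ is nonconstant. It is Lipschitz by regularity.

*Step 2: the second agent.* Put $d=u'=-u$ and $b=\hat y+\hat u/m$. The $T$-periodic solution of (6) has mean $\hat y$ and satisfies $|y'-\hat y|\le\max_t|u-\hat u|/m$. Thus $\zeta=y-y'$ has mean zero. For large $m$,
$$\int_0^T\zeta^\top d\,dt=-\int_0^Tu^\top(y-\hat y)\,dt+\int_0^Tu^\top(y'-\hat y)\,dt>0 .$$

*Step 3: the controller.* By Proposition 21 in the Appendix, $(\zeta,d)$ belongs to a periodic solution of a compliant EIO controller of order $n+2$. Its feedthrough is $\nu I_n$, where $\nu>0$ may be arbitrarily small. Choose $\nu$ such that $I_n+\nu D$ is invertible. Then (8) is well-posed, and the three periodic solutions satisfy it. ∎

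**Theorem 11.** A minimal agent is interoperable if and only if it is compliant.

More generally, every compliant agent is interoperable. Every regular interoperable agent whose distinct equilibria have distinct pairs satisfies (A1), (A3) and
$$\int_0^\tau\tilde u^\top\tilde y\,dt\ge0\quad\text{for every equilibrium and every solution with }x(0)=\bar x. \tag{9}$$

*Proof.* Tilting preserves compliance, so sufficiency follows from Theorem 7(i). For necessity, let $\Sigma$ be regular and interoperable, with distinct pairs for distinct equilibria.

*Proof of (A1).* Take any $\bar u,\bar y\in\mathbb R^n$. Let $\mathcal T_\beta$ be the network (8) formed by $\Sigma^{\bar u}$, the agent (6) with $m=1$ and $b=\bar y$, and the controller (7). It satisfies Assumption 4 for small $\beta$, so it converges. Its objective
$$F(\mathrm y)-\bar u^\top\mathrm y+\tfrac12|\mathrm y-\bar y|^2$$
has a unique minimizer, which equals $\bar y$ if and only if $\bar u\in\partial F(\bar y)$. Hence $\mathcal T_\beta$ has an equilibrium with common output $\bar y$ if and only if $\bar u\in\partial F(\bar y)$.

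At such an equilibrium, (6) forces $d=0$. These equilibria are therefore exactly the states $(x,x',z)=(\bar x,\bar y,0)$ for which $(\bar x,\bar u,\bar y)$ is an equilibrium of $\Sigma$. This proves (A1).

*Proof of (A3).* Let $\bar u$ be in the range of $\partial F$. Connect two copies of $\Sigma^{\bar u}$ by (7) with small $\beta$. This network satisfies Assumption 4. Every solution $x$ of $\Sigma$ with $u\equiv\bar u$ gives a network solution $(x,x,0)$ with $d\equiv0$. Its convergence is (A3).

*Proof of (9).* Suppose that (9) fails at $(\bar x,\bar u,\bar y)$ for an input $\tilde u=a$ on $[0,\tau]$. By the first part and the distinctness of pairs, $(\bar x,\bar y,0)$ is the only equilibrium of $\mathcal T_\beta$. It is thus globally asymptotically stable.

Open a port in $\mathcal T_\beta$ by adding an external signal to the input of $\Sigma^{\bar u}$, and take the output of $\Sigma^{\bar u}$ as the port output. For small $\beta$, all internal signals are locally Lipschitz in the state and affine in the external signal, with constant coefficient matrices. So the resulting system is regular.

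Apply $a$ to this port, starting at the equilibrium. As long as the state stays in a fixed bounded set, (7) gives $|d|=O(\beta)$ on $[0,\tau]$. By regularity, the motion of $\Sigma^{\bar u}$ therefore tends to the one violating (9) as $\beta\to0$. Fix $\beta$ so small that the supply at the port is negative.

Proposition 10 now provides a third agent and a second controller. The resulting three-agent path satisfies Assumption 4, because the two added objectives are strongly convex quadratics. It has a nonconstant periodic solution, which contradicts interoperability.

*Proof of (A2) for a minimal agent.* Concatenating a solution from $\bar x$ to $x$ with one starting at $x$, we get $S_a(x)\le S_r(x)$ from (9). Also $S_a(\bar x)=0$ by (9). By (M1), $S_a$ is finite and tends to zero at $\bar x$, and (M2) is the required lower bound. Finally, concatenation gives
$$S_a(x(t_0))\ge-\int_{t_0}^{t_1}\tilde u^\top\tilde y\,dt+S_a(x(t_1))$$
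along every solution, as in [22]. This is (2) with $\rho=\nu=0$. ∎

**Remark 12.** Networks of at most three agents thus decide whether a minimal agent is interoperable. Apart from the agent under test, all their components satisfy the hypotheses of [1, Th. 16]. So necessity is not a consequence of our having enlarged the class of admissible agents.

## IV. Agent and Controller Dynamics

### A. Agent Dynamics for Unconstrained Optimization

Let $f$ be convex with locally Lipschitz gradient. Let $G(x)$ be symmetric and continuously differentiable, with $G(x)\succeq cI_n$ for some $c>0$. Consider the preconditioned gradient flow
$$G(x)\dot x=u-\nabla f(x),\qquad y=x. \tag{10}$$

**Proposition 13.** Agent (10) is interoperable if and only if $G$ is the Hessian of a function, i.e., (10) is a mirror descent flow. In that case it is compliant.

*Proof.* Requirement (A1) is clear. If $G=\nabla^2\Phi$, take the Bregman distance
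$$S(x)=\Phi(\bar x)-\Phi(x)+\nabla\Phi(x)^\top\tilde x\ \ge\ \tfrac c2|\tilde x|^2 .$$
Its gradient is $G(x)\tilde x$, so $\dot S=\tilde u^\top\tilde x-\tilde x^\top(\nabla f(x)-\bar u)$. By convexity,
$$\dot S\le\tilde u^\top\tilde y-\big(f(x)-f(\bar x)-\bar u^\top\tilde x\big). \tag{11}$$
The bracket is nonnegative, which gives (A2). For $u\equiv\bar u$, the solution is bounded and the bracket is integrable. Some limit point therefore minimizes the tilted objective and is an equilibrium state. Lemma 6(a) gives (A3).

Conversely, let the agent be interoperable. It is regular and $y=x$, so (9) holds. Any piecewise smooth loop at any $\bar x$ can be traversed in time $\tau$ with the input $u=G(x)\dot x+\nabla f(x)$. The supply is $\oint\tilde x^\top G(x)\,dx+O(\tau)$. Letting $\tau\to0$ and using both orientations shows that the loop integral vanishes. The form $\tilde x^\top G(x)\,dx$ is thus closed. As $G$ is symmetric, this means
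$$\sum_i(x_i-\bar x_i)(\partial_lG_{ij}-\partial_jG_{il})=0\quad\text{for all }j,l .$$
Since $\bar x$ is arbitrary, $\partial_lG_{ij}=\partial_jG_{il}$. So $G$ is a symmetric Jacobian, hence a Hessian. ∎

The geometric fact in the last step is due to Alvarez, Bolte and Brahic [24, Sec. 3.1]. Theorem 11 turns it into a condition for network convergence.

### B. Agent Dynamics for Constrained Optimization

Let $F$ be the sum of a finite convex function $f$ and the indicator of a nonempty closed convex set $\mathcal X$ with normal cone $\mathcal N_{\mathcal X}$. For $\alpha>0$, consider
$$\dot x\in\alpha\big(u-\partial f(x)-\mathcal N_{\mathcal X}(x)\big),\qquad y=x. \tag{12}$$
To obtain the form (1), keep only normal vectors of length at most $|u|+\max_{\sigma\in\partial f(x)}|\sigma|$. This preserves the equilibria. The tangency condition holds by Moreau's decomposition.

**Proposition 14.** Agent (12) is compliant.

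*Proof.* Requirement (A1) follows from $\partial F=\partial f+\mathcal N_{\mathcal X}$. With $S=|\tilde x|^2/(2\alpha)$, the subgradient inequality gives (11) on $\mathcal X$. Requirements (A2) and (A3) follow from (11) as above. ∎

Next, let the constraints be $g(\mathrm y)\le0$ and $h(\mathrm y)=B\mathrm y+c=0$. Let $f$ and the components of $g$ be convex and continuously differentiable, and let Slater's condition hold. Write $g'$ for the Jacobian of $g$, and put $\hat\lambda=\max\{0,\lambda+g(x)\}$ componentwise. Consider the augmented primal-dual dynamics (see, e.g., [25])
$$\begin{aligned}\dot x&=\alpha\big(u-\nabla f(x)-g'(x)^\top\hat\lambda-B^\top(\mu+h(x))\big),\\ \dot\lambda&=\hat\lambda-\lambda,\qquad\dot\mu=h(x),\qquad y=x.\end{aligned} \tag{13}$$

**Proposition 15.** Agent (13) is compliant.

*Proof.* Its equilibria are the KKT points of the tilted problem, which gives (A1). Take
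$$S=\tfrac1{2\alpha}|\tilde x|^2+\tfrac12|\tilde\lambda|^2+\tfrac12|\tilde\mu|^2 .$$
Convexity and $\hat\lambda,\bar\lambda\ge0$ imply
$$\tilde x^\top\big(g'(x)^\top\hat\lambda-g'(\bar x)^\top\bar\lambda\big)\ge(\hat\lambda-\bar\lambda)^\top\big(g(x)-g(\bar x)\big).$$
Using $h(x)=B\tilde x$ and $\tilde\lambda=\hat\lambda-\bar\lambda-\dot\lambda$, we obtain
$$\dot S\le\tilde u^\top\tilde y-|h(x)|^2-|\dot\lambda|^2-(\hat\lambda-\bar\lambda)^\top\big(g(x)-\dot\lambda-g(\bar x)\big).$$
The vectors $g(x)-\dot\lambda$ and $g(\bar x)$ are normal to the nonnegative orthant at $\hat\lambda$ and $\bar\lambda$, respectively. So the last inner product is nonnegative, and (A2) holds.

For $u\equiv\bar u$, each solution is bounded, and $\dot\lambda$ and $\dot\mu$ vanish on its limit set. Along a solution in that set, $\lambda=\hat\lambda\ge0$ and $\mu$ are constant. Then $x$ is a bounded gradient trajectory of the convex function $f+\lambda^\top g+\mu^\top h-\bar u^\top x$. It tends to a critical point by Proposition 14 and Lemma 6(b). The limit set thus contains an equilibrium state, and Lemma 6(a) gives (A3). ∎

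### C. Controller Dynamics

**Proposition 16.** Controller (7) is compliant.

*Proof.* As computed in [1], $W=|\tilde z|^2/(2\beta)$ satisfies $\dot W=\zeta^\top\tilde d-\beta|\zeta|^2$. Equilibria require $\zeta=0$, and then every state is an equilibrium state with $d=z$. ∎

## V. Convergence Analysis with Directed Communication Topologies

Let $A=(a_{ij})$ be the nonnegative weight matrix of a strongly connected digraph without self-loops, with $a_{ij}>0$ exactly when node $i$ receives from node $j$. Node $i$ knows its incoming weights and $\delta_i=\sum_ja_{ji}$. For unit weights, $\delta_i$ is its out-degree.

Each node runs a controller with states $p_i,w_i,q_i,v_i\in\mathbb R^n$ and $r_i\ge0$. It sends $(w_i,q_i,v_i,r_i)$ to its out-neighbors. With
$$e_i=y_i-v_i,\qquad s_i=p_i-v_i-\delta_iw_i+\sum_ja_{ij}w_j,$$
the controller is
$$\begin{aligned}
u_i&=v_i-p_i-e_i,\qquad \dot p_i=e_i,\qquad \dot w_i=r_is_i,\\
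\dot q_i&=s_i-\sum_ja_{ij}r_j(q_i-q_j),\\
\dot v_i&=\dot q_i-\sum_ja_{ij}r_j(v_i-v_j),\\
\dot r_i&=-\delta_ir_i+\sum_ja_{ij}r_j+\theta_i,\\
\theta_i&=\min\Big\{\frac1{1+r_i^2},\ |s_i|^2+\sum_ja_{ij}\big(|q_i-q_j|^2+|v_i-v_j|^2\big)\Big\}.
\end{aligned} \tag{14}$$
The only condition on the initial state is $r_i(0)>0$. The controller uses neither $F_i$ nor $x_i$.

If each $v_i$ were the exact average of the $p_j$, the equations for $u$ and $p$ would be passive from $y$ to $-u$. They would be a continuous-time relative of the method of partial inverses [26]. The states $w,q,v$ estimate this average, in the spirit of [27]. We use two filter stages so that the disagreement in $v$ is, up to a small term, a time derivative that a storage function can absorb. The scalars $r_i$ combine weight balancing [28] with high-gain adaptation as used in [17].

Put $Q=\mathrm{diag}\{\delta_i\}-A$. By strong connectivity [29], $Q$ has range $1_N^\perp$, and $-Q$ is Hurwitz on this subspace. Its kernel is spanned by a positive vector $r^\circ$ with $1_N^\top r^\circ=1$. Define
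$$\gamma=1_N^\top r,\qquad\Delta=r-\gamma r^\circ,\qquad\omega=|\theta|^2+|\Delta|^2 .$$
Below, $C$, $C_0$, $c$ and the constants in $O(\cdot)$ are positive and depend only on $A$ and $r(0)$.

**Proposition 17.** On the interval of existence of any solution, $r$ is positive, $\gamma$ is nondecreasing, $|\Delta|\le C$, and $\omega$ is integrable.

*Proof.* We have $\dot r_i\ge-\delta_ir_i$ and $\dot\gamma=1_N^\top\theta\ge0$. Moreover, $\Delta\in1_N^\perp$ and
$$\dot\Delta=-Q\Delta+(I_N-r^\circ1_N^\top)\theta . \tag{15}$$
Since $0\le\theta_i\le1$, $\Delta$ is bounded. Then $\gamma=(r_i-\Delta_i)/r_i^\circ$ gives $\gamma^2\le C(1+r_i^2)$, so $\theta_i\le C/\gamma^2$. Hence $|\theta|^2\le C\dot\gamma/\gamma^2$, whose integral is at most $C/\gamma(0)$. By (15), $\Delta$ is square integrable as well. ∎

Let $J=\frac1N1_N1_N^\top$ and $P=I_N-J$. For $\sigma\in\mathbb R^N$, define the matrix $L_\sigma$ by $(L_\sigma\xi)_i=\sum_ja_{ij}\sigma_j(\xi_i-\xi_j)$, so that $L_\sigma=L_\sigma P$. The matrix $L:=L_{r^\circ}=Q\,\mathrm{diag}\{r_i^\circ\}$ is the Laplacian of a balanced strongly connected digraph. Thus $JL=LJ=0$, $L^+L=P$, $L^+J=0$, and $-L$ is Hurwitz on $1_N^\perp$.

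With $Q_\Delta=Q\,\mathrm{diag}\{\Delta_i\}$ and $s=p-v-Qw$, the controller gives
$$\begin{aligned}
\dot q&=s-\gamma Lq-L_\Delta q,\\
\dot v&=s-\gamma L(q+v)-L_\Delta(q+v),\\
\dot s&=e-s+\gamma L(q+v-s)+L_\Delta(q+v)-Q_\Delta s.
\end{aligned} \tag{16}$$
Let $\phi=\mathrm{col}\{Pq,Pv,Ps\}$. For any $(\mathrm y^*,u^*)$ as in Assumption 4(a), take deviations from $\bar y=\bar v=1_N\otimes\mathrm y^*$, $\bar u=u^*$ and $\bar p=\bar v-u^*$.

**Proposition 18.** There is a function $W$ of the controller state with
$$\tfrac14Z\le W\le CZ,\qquad Z:=|\tilde p|^2+|J\tilde v|^2+|Js|^2+|\phi|^2,$$
such that
$$\dot W\le-\tilde u^\top\tilde y-\tfrac14|e|^2-\tfrac14|Js|^2-(\gamma-C_0)|\phi|^2+\omega W . \tag{17}$$

*Proof.* From $-\tilde u=\tilde p-\tilde v+e$, $\tilde y=\tilde v+e$ and $J(\tilde p-\tilde v)=Js$, we get
$$-\tilde u^\top\tilde y=\tilde p^\top e+|e|^2+(Js)^\top J\tilde v+\tilde p^\top Pv-|Pv|^2 .$$
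Since $\dot p=e$ and $J\dot v=Js-JL_\Delta(q+v)$, it follows that
$$\tfrac12\tfrac{d}{dt}\big(|\tilde p|^2+|J\tilde v|^2\big)\le-\tilde u^\top\tilde y-|e|^2-\tilde p^\top Pv+|\phi|^2+C\sqrt\omega\,|J\tilde v||\phi| . \tag{18}$$

To cancel $\tilde p^\top Pv$, put $\eta=L^+(q-v)/\gamma$. Then $|\eta|\le C|\phi|$, and (16) gives
$$\dot\eta=Pv+\gamma^{-1}L^+L_\Delta v-\gamma^{-1}\dot\gamma\,\eta .$$
Therefore
$$\tfrac d{dt}\,\tilde p^\top\eta\le\tilde p^\top Pv+C|e||\phi|+C\sqrt\omega\,|\tilde p||\phi| . \tag{19}$$

Next, $J\dot s=Je-Js+JL_\Delta(q+v)$, so
$$\tfrac12\tfrac d{dt}|Js|^2\le\tfrac12|e|^2-\tfrac12|Js|^2+C|Js||\phi| . \tag{20}$$

Finally, (16) yields
$$\dot\phi=-\gamma\begin{bmatrix}L&0&0\\L&L&0\\-L&-L&L\end{bmatrix}\phi+O\big(|e|+|Js|+|\phi|\big).$$
The negative of this block triangular matrix is Hurwitz on the subspace in which $\phi$ evolves. A Lyapunov equation gives $H\succ0$ on that subspace with
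$$\tfrac d{dt}\,\phi^\top H\phi\le-\gamma|\phi|^2+C|\phi|\big(|e|+|Js|+|\phi|\big). \tag{21}$$

Set
$$W=\tfrac12\big(|\tilde p|^2+|J\tilde v|^2+|Js|^2\big)+\tilde p^\top\eta+\ell\,\phi^\top H\phi .$$
As $|\tilde p^\top\eta|\le\frac14|\tilde p|^2+|\eta|^2$, the bounds on $W$ hold for a large constant $\ell\ge1$. Adding (18), (19), (20) and $\ell$ times (21) gives
$$\dot W\le-\tilde u^\top\tilde y-\tfrac12|e|^2-\tfrac12|Js|^2-\gamma|\phi|^2+C|\phi|\big(|e|+|Js|+|\phi|+\sqrt{\omega W}\big).$$
Young's inequality yields (17). ∎

**Theorem 19.** Let compliant agents be connected by (14) over a strongly connected digraph, and let Assumption 4 hold. Then every maximal solution with $r(0)>0$ is complete. All agent and controller states, including the gains $r_i$, converge, and all $y_i$ tend to the same minimizer of (3).

If (A3) is dropped and some agent is output strict, the solution is still bounded and all $y_i$ tend to $\mathrm y^*$.

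*Proof.* By (A1), choose agent equilibria with pairs $(u_i^*,\mathrm y^*)$. Let $V=W+\sum_iS_i$. By (A2) and (17),
$$V(t_1)+\int_{t_0}^{t_1}\!\big(\tfrac14|e|^2+\tfrac14|Js|^2+\gamma|\phi|^2\big)dt\le V(t_0)+\int_{t_0}^{t_1}\!\big(C_0|\phi|^2+\omega W\big)dt . \tag{22}$$
We apply Gronwall's inequality to the right side of (22), which dominates $V$ and hence $W$. Since $|\phi|^2\le4W$, $V$ is bounded on finite intervals. So are $r$, $\dot q$ and $\dot w$, and the solution is complete.

*Step 1: $V$ is bounded and $e,s,\phi\in L^2$.* If $\gamma(t_0)\ge C_0+1$ for some $t_0$, this follows from (22), because $\gamma$ is nondecreasing and $\omega\in L^1$.

Otherwise $\gamma<C_0+1$ for all times. Then $r$ is bounded and $\theta\in L^1$. By connectivity, the second arguments of the minima in (14) sum to at least $c|\phi|^2$. Hence $\sum_i\theta_i\ge c\min\{1,|\phi|^2\}$, with a smaller $c$, and so $\min\{1,|\phi|^2\}\in L^1$. Now
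$$|\phi|^2\le\min\{1,|\phi|^2\}\,(1+4W).$$
Gronwall's inequality bounds the right side of (22), which proves the claim in this case too.

*Step 2: the remaining states.* We have $\theta_i\le C(|s|^2+|\phi|^2)$, so $\theta\in L^1$. Thus $\gamma$ converges, $\Delta\to0$ by (15), and $r$ converges.

The derivative of $J(q-v)$ is $JL_\Delta v$. It is integrable because $\Delta,\phi\in L^2$. So $J(q-v)$ converges and $q$ is bounded.

For $w$, we use $1_N^\top\dot w=\gamma\,r^{\circ\top}s+\Delta^\top s$ together with
$$\gamma Ps=\tfrac d{dt}(L^+Qw)-L^+Q_\Delta s,\qquad\gamma Js=\tfrac d{dt}(\gamma Jq)-\dot\gamma Jq+\gamma JL_\Delta q .$$
These show that
$$1_N^\top w-r^{\circ\top}\big(L^+Qw+\gamma Jq\big) \tag{23}$$
has an integrable derivative and converges. The vector $Qw=p-v-s$ is bounded, and $w$ is a linear function of $(Qw,1_N^\top w)$. Hence the whole state is bounded. By Barbalat's lemma, $e,s,\phi\to0$.

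If agent $i$ is output strict, the left side of (22) gains the term $\int\rho_i|\tilde y_i|^2dt$, so $y_i\to\mathrm y^*$. Since $Py=Pv+Pe\to0$, the last claim of the theorem follows.

*Step 3: convergence under (A3).* Take a complete solution in the limit set $\Omega$. Along it, $e$, $s$ and $\phi$ vanish. So $p$ and $v$ are constant, $y=v=1_N\otimes\mathrm y^\diamond$ for some $\mathrm y^\diamond$, and $u=v-p=-Qw$ is a constant $u^\diamond$ with $\sum_iu_i^\diamond=0$.

By Lemma 6(b), the agent states on this solution tend to equilibrium states with pairs $(u_i^\diamond,\mathrm y^\diamond)$. By (A1), $(\mathrm y^\diamond,u^\diamond)$ satisfies Assumption 4(a). So (22) also holds for the function $V$ built on these equilibria. This $V$ tends to zero as the state approaches a point of $\Omega$. Thus $V(t_m)\to0$ along the original solution for some $t_m\to\infty$. By (22),
$$\sup_{t\ge t_m}V(t)\le\Big(V(t_m)+C_0\int_{t_m}^\infty|\phi|^2dt\Big)\exp\int_{t_m}^\infty\omega\,dt\ \longrightarrow\ 0 .$$
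Hence $x$, $p$ and $v$ converge, and $y_i\to\mathrm y^\diamond$. Convergence of $q$ and $w$ follows from that of $J(q-v)$ and (23). ∎

**Remark 20.** By Theorems 11 and 19, a minimal agent that works in all admissible undirected networks also works on all strongly connected digraphs. Strong connectivity cannot be dropped, since $y_i$ cannot depend on $F_j$ without a path from $j$ to $i$. Compared with [1, Sec. VI], the price is a different controller that sends $3n+1$ numbers per link instead of $n$. Theorem 19 asserts convergence, but not Lyapunov stability.

## VI. Illustrative Examples

*A network without any strictness.* Let $n=1$, $F_1=|\mathrm y-1|$ and $F_2=|\mathrm y+1|$, and let $F_3$ be the indicator of $\{\mathrm y\le\frac12\}$. The minimizers form the interval $[-1,\frac12]$. Let agents 1 and 2 use (12), and let agent 3 use (13). None of them is output strict, since each has equilibria with the same input and different outputs. Nevertheless, all outputs tend to one point of the interval. This holds on every connected graph with controllers (7), and on every strongly connected digraph with controllers (14).

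*A failure that linearization cannot detect.* Let $n\ge2$, and take $f(x)=\frac12|x|^2$ and $G(x)=(1+|x|^2)I_n$ in (10). This is a gradient flow with a state-dependent step size. It converges under every constant input, and its linearization at every equilibrium is output strictly passive. However, $\partial_2G_{11}=2x_2$ differs from $\partial_1G_{12}=0$, so $G$ is not a Hessian. By Proposition 13, the agent is not interoperable.

*Passivity alone is not enough.* For $f=0$ and the constraint $\mathrm y=0$, the plain primal-dual agent is $\dot x=u-\mu$, $\dot\mu=x$, $y=x$. It satisfies (A1) and (A2) but not (A3). Two synchronized copies joined by (7) oscillate forever. The augmentation in (13) removes this defect.

## VII. Conclusion

For minimal agents, correct equilibria, equilibrium-independent passivity and convergence under constant inputs are exactly what is needed for convergence in all admissible undirected networks. These requirements involve no strict convexity or smoothness, and they also suffice on all strongly connected digraphs. No global initialization is used, so the guarantees survive finitely many departures and arrivals of agents, provided the final network meets the hypotheses. Convergence rates, persistently switching graphs and the smallest message size on digraphs are not settled here.

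## Appendix

### A. Passive Realization of Periodic Signals

The controller below keeps the absorbed energy in the radius of a planar oscillator and uses its angle as a clock. Storing extracted energy in a passive partner is also the idea of [14]. The clock is what closes the motion into a cycle.

**Proposition 21.** Let $\zeta^\circ,d^\circ:\mathbb R\to\mathbb R^n$ be Lipschitz and $T$-periodic, with
$$\int_0^T\zeta^\circ\,dt=0,\qquad\int_0^T\zeta^{\circ\top}d^\circ\,dt>0 .$$
For every sufficiently small $\nu>0$, there are $\varepsilon>0$ and a locally Lipschitz map $b:\mathbb R^2\to\mathbb R^n$ such that the controller
$$\dot z=\zeta,\qquad\dot\xi=\frac{2\pi}T\begin{bmatrix}0&-1\\1&0\end{bmatrix}\xi+\big(b(\xi)^\top\zeta-\varepsilon\big)\xi,\qquad d=z+\nu\zeta+|\xi|^2b(\xi) \tag{24}$$
is compliant and EIO, and has a $T$-periodic solution with input $\zeta^\circ$ and output $d^\circ$.

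*Proof.* The function $z^\circ(t)=\int_0^t\zeta^\circ$ is $T$-periodic, and $\int_0^T\zeta^{\circ\top}z^\circ\,dt=0$. Put $\sigma=d^\circ-z^\circ-\nu\zeta^\circ$. For small $\nu$, the power $\zeta^{\circ\top}\sigma$ has positive mean. The periodic solution of $\dot E=-2\varepsilon E+\zeta^{\circ\top}\sigma$ is
$$E(t)=\frac1{1-e^{-2\varepsilon T}}\int_0^Te^{-2\varepsilon\tau}(\zeta^{\circ\top}\sigma)(t-\tau)\,d\tau .$$
As $\varepsilon\to0$, the integral tends to a positive constant, uniformly in $t$. Fix $\varepsilon$ with $\min_tE>0$.

Let $\vartheta$ be a smooth function that vanishes near $0$ and equals one on $[2\min_tE,\infty)$. Choose $b_0\in\mathbb R^n\setminus\{0\}$. With $t_\xi=T\arg(\xi)/(2\pi)$, define
$$b(\xi)=\vartheta(|\xi|^2)\,\frac{\sigma(t_\xi)}{2E(t_\xi)}+\big(1-\vartheta(|\xi|^2)\big)b_0 .$$
This map equals $b_0$ near the origin. It is well defined by periodicity, and it is locally Lipschitz.

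Consider the curve
$$\xi^\circ(t)=\sqrt{2E(t)}\,\big(\cos\tfrac{2\pi t}T,\ \sin\tfrac{2\pi t}T\big)^\top .$$
On it, $|\xi^\circ|^2b(\xi^\circ)=\sigma$ and $b(\xi^\circ)^\top\zeta^\circ-\varepsilon=\dot E/(2E)$. So $(z^\circ,\xi^\circ)$ solves (24) with input $\zeta^\circ$ and output $d^\circ$.

The equilibria of (24) are given by $\zeta=0$, $\xi=0$ and an arbitrary $\bar d=\bar z$, which is (C1). Along every solution,
$$\tfrac12\tfrac d{dt}\big(|\tilde z|^2+|\xi|^2\big)=\zeta^\top\tilde d-\nu|\zeta|^2-\varepsilon|\xi|^2 .$$
Under zero input, $z$ is constant and $|\xi(t)|=e^{-\varepsilon t}|\xi(0)|$. This proves (C2) and (C3).

If in addition $d$ is constant, then $|\xi|^2b(\xi)$ is constant and tends to zero, so it vanishes. Since $b=b_0\ne0$ near the origin, $\xi(t)=0$ for large $t$, and hence $\xi\equiv0$ and $z\equiv d$. Thus (24) is EIO. ∎
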